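# One Chain of Inequalities: A Short Convergence Proof for Federated Learning with Client Selection and Bounded Gradient Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhao et al. proved a convergence theorem for federated learning with client selection in low earth orbit (LEO) networks. The theorem concerns one local gradient step per round and a learning rate of at most $1/(LCI)$, where $CI$ of the $I$ satellites are selected. It assumes a fixed, $L$-smooth, lower-bounded risk, uniformly bounded gradient divergence, and a positive lower bound on the selected weight. Under the same assumptions, we prove the full theorem by summing one three-line chain of inequalities. The proof uses no auxiliary result, and the chain holds on every run of every selection rule. It also removes a factor $I$ from the stated asymptotic bound. The ingredients are classical, and the simplification lies in how they are combined.

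**Index Terms**—Federated learning, client selection, convergence analysis, biased gradients, satellite networks.

## I. INTRODUCTION

In federated learning (FL) [1], a server trains a model from updates that clients compute on their own data. When the clients are LEO satellites, routing limits which of them can contribute to a round. Zhao et al. [2] therefore choose clients and routes together, by minimizing an upper bound on the global risk. Their main guarantee [2, Theorem 5] bounds the average squared gradient norm in terms of the selection objective itself. A proof at full strength must retain this objective, including each client's weight and gradient norm.

For a single inexact gradient per step, the closest results are those of Ajalloeian and Stich [3] and Li et al. [4, Lemma 2]. Applied to the normalized aggregate of the client gradients, their argument gives an error floor. Recovering the terms of the individual clients takes further steps. The study in [5] notes that descent inequalities for inexact gradients hold for each realization of the errors. For client selection, the authors of [6] analyze the choice of the one client with the largest gradient norm, starting from an assumed lower bound on its inner product with the true gradient. Multiple local steps are covered in [7] and [8], under different assumptions and with different bounds.

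The only earlier proof of the full statement that we know is the one in [2]. It first establishes an upper bound on the expected risk, and then extracts the gradient norm from that bound. We begin with the divergence assumption, which already bounds the gradient norm once its square is expanded. Under the assumptions of [2], recalled in Section II, this gives the following: 1) The convergence theorem follows from one chain of inequalities, with expectations taken only at the end. 2) The same chain contains the upper bound of [2, Theorem 1]. 3) The finite-horizon bound is attained with equality in a quadratic example.

## II. SYSTEM MODEL

### A. Federated Learning

Let $\mathcal I=\{1,\dots,I\}$ index the satellites. In round $t$, the server selects a set $S_t\subseteq\mathcal I$ of $CI\ge1$ clients, with indicator variables $x_t^i$. The weights $\gamma_t^i\ge0$ satisfy $\sum_{i\in\mathcal I}\gamma_t^i=1$. Routing only restricts the choice of $S_t$. We allow any choice, so no routing model is needed.

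Write $F:\mathbb R^d\to\mathbb R$ for the global risk and $f_i$ for the loss of satellite $i$ on its current random batch. Put $\mathbf G_t=\nabla F(\mathbf w_{t-1})$ and $\mathbf g_t^i=\nabla f_i(\mathbf w_{t-1})$. With learning rate $\eta>0$, the update of [2, Algorithm 2] is

$$
\mathbf w_t=\mathbf w_{t-1}-\eta\mathbf v_t,\qquad \mathbf v_t=\sum_{i\in S_t}\gamma_t^i\mathbf g_t^i. \tag{1}
$$

### B. Problem Formulation

**Basic Assumptions** (from [2, Section III-A]):

- **A1.** The gradient $\nabla F$ is $L$-Lipschitz, with $L>0$.
- **A2.** $\|\nabla F(\mathbf w)-\nabla f_i(\mathbf w)\|^2\le\epsilon^2$ for all $\mathbf w$, all $i$, and all batches.
- **A3.** $F(\mathbf w)\ge F_{\inf}$ for all $\mathbf w$.
- **A4.** $A_t:=\sum_{i\in S_t}\gamma_t^i\ge A_{\rm lb}>0$ for all $t$.

For $\eta\le1/(LCI)$, Theorem 5 of [2] asserts that

$$
\begin{aligned}
\frac1T\sum_{t=1}^T\mathbb E\{\|\mathbf G_t\|^2\}\le{}&\frac{2[\mathbb E\{F(\mathbf w_0)\}-F_{\inf}]}{\eta TA_{\rm lb}}\\
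&+\frac1{TA_{\rm lb}}\sum_{t=1}^T\sum_{i\in\mathcal I}x_t^i\gamma_t^i\Big\{(LCI\eta\gamma_t^i-1)\,\mathbb E\{\|\mathbf g_t^i\|^2\}+\epsilon^2\Big\}
\end{aligned}\tag{2}
$$

and

$$
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\{\|\mathbf G_t\|^2\}\le\frac{I\epsilon^2}{A_{\rm lb}}. \tag{3}
$$

We make explicit three conventions that are implicit in [2].

1) *Risk:* The function $F$ is the same in all rounds, and $\mathbb E\{F(\mathbf w_0)\}$ is finite. The cancellation between [2, (21)] and [2, (22)] requires a fixed $F$. Section IV-B shows that (2) can fail otherwise.

2) *Expectation:* In (2), the schedule $(x_t^i,\gamma_t^i)_{t,i}$ stands outside the expectations, so it is held fixed. If the schedule is random, $\mathbb E$ in (2) is conditional on it.

3) *Limit:* In [2], (3) is written with $\lim$, but existence of the limit is not addressed. The bound on $\limsup$ covers the limit whenever it exists.

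## III. CONVERGENCE ANALYSIS

### A. Convergence Theorem

Denote the realized selection objective of round $t$ by

$$
R_t=\sum_{i\in S_t}\gamma_t^i\Big\{(LCI\eta\gamma_t^i-1)\|\mathbf g_t^i\|^2+\epsilon^2\Big\}. \tag{4}
$$

**Theorem 1.** *In the setting of Section II, assume A1–A4. For all $\eta>0$ and $T\ge1$, every run of (1) satisfies*

$$
\frac1T\sum_{t=1}^T\|\mathbf G_t\|^2\le\frac{2[F(\mathbf w_0)-F_{\inf}]}{\eta TA_{\rm lb}}+\frac1{TA_{\rm lb}}\sum_{t=1}^TR_t. \tag{5}
$$

*If $\eta\le1/(LCI)$, then (2) holds, and (3) holds with $\epsilon^2$ in place of $I\epsilon^2$.*

*Proof.* In each round,

$$
\begin{align}
A_t\|\mathbf G_t\|^2&\le2\langle\mathbf G_t,\mathbf v_t\rangle+\sum_{i\in S_t}\gamma_t^i\big(\epsilon^2-\|\mathbf g_t^i\|^2\big) \tag{6a}\\
&\le\frac2\eta\big[F(\mathbf w_{t-1})-F(\mathbf w_t)\big]+L\eta\|\mathbf v_t\|^2+\sum_{i\in S_t}\gamma_t^i\big(\epsilon^2-\|\mathbf g_t^i\|^2\big) \tag{6b}\\
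&\le\frac2\eta\big[F(\mathbf w_{t-1})-F(\mathbf w_t)\big]+R_t. \tag{6c}
\end{align}
$$

Here (6a) is A2, namely $\|\mathbf G_t-\mathbf g_t^i\|^2\le\epsilon^2$, expanded and summed with weights $\gamma_t^i$. Step (6b) is A1 integrated along the update:

$$
F(\mathbf w_{t-1})-F(\mathbf w_t)=\int_0^\eta\langle\nabla F(\mathbf w_{t-1}-s\mathbf v_t),\mathbf v_t\rangle\,ds\ge\eta\langle\mathbf G_t,\mathbf v_t\rangle-\frac{L\eta^2}2\|\mathbf v_t\|^2 .
$$

Step (6c) is the Cauchy–Schwarz inequality $\|\mathbf v_t\|^2\le CI\sum_{i\in S_t}(\gamma_t^i)^2\|\mathbf g_t^i\|^2$.

Summing (6) over $t$, with $A_t\ge A_{\rm lb}$ and $F(\mathbf w_T)\ge F_{\inf}$, gives (5). If $\eta\le1/(LCI)$, then $LCI\eta\gamma_t^i\le1$, so $R_t\le A_t\epsilon^2\le\epsilon^2$. Taking expectations in (5) gives (2), and letting $T\to\infty$ gives the asymptotic bound. $\square$

All expectations in the last step are finite. Indeed, (5) and $R_t\le\epsilon^2$ make $\|\mathbf G_t\|^2$ integrable, and $\|\mathbf g_t^i\|^2\le2\|\mathbf G_t\|^2+2\epsilon^2$.

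Because (5) holds on every run, it can be averaged either conditionally or unconditionally, and the asymptotic bound holds in both senses. This is useful for the algorithm of [2], which chooses $S_t$ after seeing the current gradient norms.

### B. Upper Bound of Empirical Risk

The chain (6) uses only A1 and A2. Its two ends, rearranged, read

$$
F(\mathbf w_t)\le F(\mathbf w_{t-1})+\frac\eta2\big(R_t-A_t\|\mathbf G_t\|^2\big). \tag{7}
$$

The expectation of (7), with the schedule held fixed, is the upper bound of [2, Theorem 1]. That theorem thus needs no separate proof.

### C. Comparison with Earlier Proofs

The proof in [2] spans two theorems and eleven numbered relations, (13a)–(15c) and (21)–(24). It bounds the linear and quadratic terms of a smoothness estimate separately, carrying expectations and binary variables through each. It then substitutes both bounds back, averages over time, and solves for the gradient norm. In (6), the gradient norm is on the left from the start, and each line bounds a single term. The separate estimates, the back-substitution, and the manipulation of expectations are no longer needed.

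One could also start from the one-step inequality of [4], with direction $\mathbf v_t/A_t$ and step size $\eta A_t$. That route needs the proof of the inequality, a variance identity to return to the individual gradients, and then the Cauchy–Schwarz step. Expanding A2 client by client avoids the normalization and the variance identity.

We claim no new inequality. The expansion in (6a) is the polarization identity, (6b) is the classical descent lemma [9, Lemma 1.2.3], and (6c) is the step attributed to Jensen's inequality in [2]. All three facts occur in [2], and (6a) plays the role of the inner-product assumption of [6]. Our proof is a shorter and deterministic derivation from these facts. The removal of the factor $I$ comes only from using $A_t\le1$, and can also be read off (2).

## IV. EXAMPLES

The two examples below concern the strength of the statement. Neither is used in the proof.

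### A. Equality in the Finite-Horizon Bound

Let $d=1$, $F(w)=Lw^2/2$, and $F_{\inf}=0$. Take $I$ even, $C=1/2$, $\gamma_t^i=1/I$, $\epsilon>0$, and $\eta\le1/(LCI)$. Give half of the satellites the loss $F(w)+\epsilon w$ and the others $F(w)-\epsilon w$. Always select the first half, so that $A_t=A_{\rm lb}=1/2$.

Each selected gradient differs from $G_t$ by exactly $\epsilon$, so (6a) is an equality. The same is true of (6b), since $F''=L$, and of (6c), since the weighted selected gradients coincide. The update is

$$
w_t+\epsilon/L=(1-L\eta/2)(w_{t-1}+\epsilon/L).
$$

For a given $T$, the choice $w_0=(\epsilon/L)\big[(1-L\eta/2)^{-T}-1\big]$ gives $w_T=0$, and hence $F(w_T)=F_{\inf}$. Thus (5) and (2) hold with equality.

### B. A Risk That Changes with the Round

Definition (10) of [2] could be read as a round-dependent risk $F_t=\sum_{i\in S_t}\gamma_t^if_i$. Under that reading, (2) is false.

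Take $d=1$, $I=2$, $CI=1$, $\gamma_t^i=1/2$, and $\eta=1/4$. Let $f_1=0$. Let $f_2(w)=w^2/2$ for $|w|\le1$ and $f_2(w)=|w|-1/2$ otherwise. Then A1–A4 hold for every $F_t$, with $L=\epsilon=1$, $F_{\inf}=0$, and $A_{\rm lb}=1/2$.

Suppose that satellite 2 is unavailable in round 1 and is selected in all later rounds. The initial risk is then $F_0:=F_1=0$. Start at $w_0=T\ge12$, so that all iterates exceed 1. We have $R_1=1/2$ and $R_t=1/16$ for $t\ge2$. After multiplication by $T$, the right side of (2) equals $1+(T-1)/8$. The left side is at least $(T-2)/4$, whether $F_{t-1}$ or $F_t$ is differentiated at $w_{t-1}$. For $T\ge12$, the left side is the larger. The convention of a fixed risk therefore cannot be dropped.

## V. CONCLUSION

Under the assumptions of [2], its convergence theorem and its upper bound on the risk both follow from the single chain (6). The chain holds on every run and for every selection rule, and the resulting finite-horizon bound can be attained with equality.

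## REFERENCES

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. A. y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Artificial Intelligence and Statistics*, 2017, pp. 1273–1282.

[2] Y. Zhao, Z. Yu, C. Feng, L. You, L. Lei, and D. Yuan, "Orchestrating in the sky: Joint routing and client selection for federated learning in LEO networks," in *Proceedings of IEEE GLOBECOM 2025*, doi: 10.1109/GLOBECOM59602.2025.11432690.

[3] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.

[4] Z. Li, H. Bao, X. Zhang, and P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," in *International Conference on Machine Learning*, 2021, arXiv:2008.10898.

[5] A. M.-C. So, "Non-asymptotic convergence analysis of inexact gradient methods for machine learning without strong convexity," arXiv:1309.0113, 2013.

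[6] O. Marnissi, H. El Hammouti, and E. H. Bergou, "Client selection in federated learning based on gradients importance," arXiv:2111.11204, 2021.

[7] S. Wang and M. Ji, "A unified analysis of federated learning with arbitrary client participation," in *Advances in Neural Information Processing Systems*, 2022, arXiv:2205.13648.

[8] W. Xu, B. Liang, G. Boudreau, and H. Sokun, "Adaptive determinantal client scheduling in federated learning," arXiv:2609.23843, 2026.

[9] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.
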